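# Coupling Finitely Many Tasks Makes Noise-Free Kernel Interpolation Consistent in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimal norm interpolation with continuous matrix-valued kernels, when all $n$ tasks are observed at each input. We call a kernel consistent if, for every input distribution and every continuous target, the interpolant of independent noise-free samples converges to the target in $L^2$, in probability. On $[0,1]^d$ with $d\ge3$, we show that no scalar kernel is consistent, so that interpolating the tasks one at a time always fails. Our main result is that a consistent $n$-task kernel exists as soon as $n\ge d-1$. No relation among the tasks is assumed. For any $\varepsilon>0$ the kernel can be chosen so that, for every distribution with square integrable outputs, the limiting expected risk of the interpolant is at most $4+\varepsilon$ times the Bayes risk. Conversely, more than $d/3$ tasks are necessary. The construction is an existence proof, based on random matrix-valued partitions of unity and a deterministic leave-one-out inequality.

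**Keywords.** Multi-task learning, multi-task kernels, minimal norm interpolation, consistency, leave-one-out error.

## 1. Introduction

Multi-task kernels are used to learn the components of a function $f=(f_1,\dots,f_n)$ together. The usual reason for doing so is that the components are related (Evgeniou et al., 2005; Micchelli and Pontil, 2005), and quantitative comparisons with single-task learning depend on how strong the relation is (Ashton and Sollich, 2012; Solnon, 2013). Here we find a different reason. There is a basic guarantee which coupled tasks can have and separate tasks cannot, whether or not the tasks are related.

Our starting point is the work of Caponnetto et al. (2008), who characterized the multi-task kernels whose sections approximate every continuous function. Their motivation was that a continuous target should be recoverable from its samples. They also stressed that a multi-task kernel cannot in general be made diagonal by a linear change of the outputs. We ask whether a kernel which cannot be made diagonal can recover targets in a way that no diagonal kernel can. We consider the simplest kernel method, minimal norm interpolation, and measure its error in mean square.

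Earlier results on this method mostly concern scalar kernels and regular designs. Vazquez and Bect (2009) tied convergence for all continuous targets to the boundedness of Lebesgue constants. Bounds are known for Sobolev-type kernels at quasi-uniform points (Hangelbroek et al., 2010; see also Ehring et al., 2025). With noisy outputs, interpolation by common Sobolev kernels does not reach the Bayes risk (Rakhlin and Zhai, 2019; Buchholz, 2022). Attention has therefore turned to whether overfitting is *tempered*, that is, whether the risk stays bounded (Mallinar et al., 2022). Upper bounds in this direction assume properties of the spectrum and eigenfunctions (Barzilai and Shamir, 2024). Haas et al. (2023) do reach the Bayes risk for a large class of distributions, by changing the kernel with the sample size. The nearest neighbor rule needs no such change, and its limiting risk is within a constant factor of the Bayes risk (Cover and Hart, 1967; Cover, 1968). We know of no earlier guarantee of this kind, valid for all distributions, for interpolation with a fixed continuous kernel in dimension three or more.

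We show that on $[0,1]^d$, $d\geq3$, no scalar kernel has such a guarantee, and that suitable kernels with $n\ge d-1$ tasks do. We also show that $n>d/3$ is necessary. The explanation is geometric. A scalar function which changes sign vanishes on a hypersurface. In dimension three, samples close to that hypersurface can determine the slope of the function, and the interpolant then extrapolates this slope. A sufficiently irregular function with $d-1$ components vanishes only on a set of dimension about one, which is too small for this to happen.

Several of our tools are borrowed. The kernel is a multiscale kernel (Opfer, 2006) built from a subdivision scheme (Cavaretta et al., 1991), and its fine scales play the part of the spikes of Haas et al. (2023). The random construction adapts the moment method for local times (Berman, 1973; Pitt, 1978). The passage from a deterministic inequality to a distribution-free bound follows Stone (1977). The negative result uses the smoothing property of the Radon transform (Natterer, 1986), in the spirit of the counterexample of Schwartz (1948) to spectral synthesis in $\mathbb R^3$.

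Section 2 contains the definitions, the main results and some examples. In Section 3 we construct the kernel, and in Section 4 we prove the leave-one-out inequality and the risk bound. Section 5 treats kernels with too few tasks. One probabilistic lemma is proved in the appendix.

## 2. Interpolation of Vector-Valued Functions

Let $\mathcal Z$ be a compact metric space and let $\mathcal Y=\mathbb R^n$, $n\geq1$, with Euclidean norm $\|\cdot\|$. An *$n$-task kernel* is a continuous function $K:\mathcal Z\times\mathcal Z\to\mathbb R^{n\times n}$ with $K(x,t)^T=K(t,x)$ whose block Gram matrices are positive semi-definite. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H_K$, and its *sections* are the functions $K_xy:=K(\cdot,x)y$. Table 1 lists further notation.

| notation | meaning |
|---|---|
| $\dim\mathcal Z$ | covering dimension of $\mathcal Z$ |
| $\lvert x\rvert$ | maximum norm of $x\in\mathbb R^d$ |
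| $\lVert f\rVert_K,\ \lVert f\rVert_\infty$ | RKHS norm, maximum norm |
| $\mathcal N(h)$ | the grid $h\mathbb Z^d\cap[0,1]^d$, for dyadic $h=2^{-J}$, $J\geq0$ |
| $s_+$ | $\max(s,0)$ |

Table 1: Notation.

The kernel is *universal* if the span of its sections is dense in $\mathcal C(\mathcal Z,\mathcal Y)$. This holds if and only if no nonzero $\mathcal Y$-valued measure annihilates all sections (Caponnetto et al., 2008, Theorem 11). In that case Gram matrices at distinct points are invertible, and we write $I_Af$ for the minimal norm interpolant of $f$ on a finite set $A$. On $\mathcal H_K$, the map $I_A$ is the orthogonal projection onto the span of the sections at the points of $A$.

Given data $(x_i,y_i)$, $i\le m$, and $\lambda>0$, let $f_{m,\lambda}$ minimize
$$\sum_{i\le m}\|y_i-f(x_i)\|^2+\lambda\|f\|_K^2$$
over $\mathcal H_K$. Let $f_{m,0}$ be its limit as $\lambda\downarrow0$. For a universal kernel this is the minimal norm interpolant, with outputs at a repeated input replaced by their mean. When the data are independent copies of $(x,y)$, we put $R(f):=\mathbb E\|y-f(x)\|^2$. The *Bayes risk* $R^*$ is the infimum of $R$ over measurable functions.

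**Definition 1** *An $n$-task kernel is* consistent *if, for every Borel probability measure $\rho$ on $\mathcal Z$ and every $f\in\mathcal C(\mathcal Z,\mathcal Y)$, independent inputs $x_i\sim\rho$ and outputs $y_i=f(x_i)$ give $\|f_{m,0}-f\|_{L^2(\rho)}\to0$ in probability.*

Our main result is the following.

**Theorem 2** *Let $n\ge d-1$ and $\varepsilon>0$. There is a universal $n$-task kernel $K$ on $[0,1]^d$ such that, for every distribution of $(x,y)$ with $\mathbb E\|y\|^2<\infty$, every $m\ge1$, every $\lambda\ge0$ and every $g\in\mathcal H_K$,*
$$\mathbb E\,R(f_{m,\lambda})\le(4+\varepsilon)\left(\sqrt{R(g)}+\|g\|_K\sqrt{\frac{1+\lambda}{m+1}}\right)^2.\tag{1}$$
*In particular, $\limsup_m\mathbb E\,R(f_{m,0})\le(4+\varepsilon)R^*$, and $K$ is consistent.*

The next theorem shows that the number of tasks must grow with the dimension.

**Theorem 3** *If $\dim\mathcal Z\ge3n$, then no $n$-task kernel on $\mathcal Z$ is consistent. If the kernel is universal, there are $\rho$ and a continuous target for which $\|f_{m,0}\|_{L^2(\rho)}$ is not even bounded in probability.*

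**Corollary 4** *A compact metric space carries a consistent kernel with finitely many tasks if and only if its dimension is finite. On $[0,1]^d$, $d\ge2$, the least number $n_d$ of tasks satisfies $d/3<n_d\le d-1$. In particular, $n_3=2$.*

**Proof** A compact metric space of dimension $d<\infty$ embeds in $[0,1]^{2d+1}$ (Hurewicz and Wallman, 1941, Chapter V), and we may restrict the kernel of Theorem 2 to it. The other claims are immediate from the two theorems. ■

The following examples show how these results separate joint from individual learning.

**Example 1** *Let $K=S\operatorname{diag}(G_1,\dots,G_n)S^T$, with scalar kernels $G_p$ and an invertible matrix $S$. If $d\ge3$, then $K$ is not consistent on $[0,1]^d$, however large $n$ is.*

Indeed, a consistent kernel is universal (see Section 5). After the change of outputs $y\mapsto S^{-1}y$, interpolation then acts on each component separately, and Theorem 3 applies to $G_1$. Two positive semi-definite matrices can be diagonalized by one congruence. So this example includes all kernels $GB$ and $G_1B_1+G_2B_2$ with positive semi-definite $B,B_1,B_2$, such as those of Evgeniou et al. (2005) discussed by Caponnetto et al. (2008).

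**Example 2** *Given a single real output $y$ and $d\ge3$, append $d-2$ tasks whose outputs are all zero, interpolate with the kernel of Theorem 2, and keep the first component. The limiting expected risk of this rule is at most $4+\varepsilon$ times the Bayes risk, whenever $\mathbb E y^2<\infty$.*

Thus even tasks which carry no information can repair interpolation.

## 3. Construction of the Kernel

In this section and the next, $\mathcal Z=[0,1]^d$ and $n\ge d-1$. We fix a large integer $\kappa$, and levels are indexed by $k\ge\kappa$. Constants $C,C_1,C_2$ depend only on $d$ and $n$. We write $o(1)$ for a quantity bounded in absolute value by a function of $\kappa,d,n$ which tends to zero as $\kappa\to\infty$. We put
$$s_k:=\frac1{k(k+1)},\qquad \ell_k:=k^{1/(2d+2)},\qquad r_k:=2(\ell_k+2)h_k,\qquad \mathcal N_k:=\mathcal N(h_k),$$
where the mesh sizes $h_k$ are chosen below.

### 3.1 Nested Spaces

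For $v\in\mathcal N_k$, let $\mathcal B_k(v):=\{x\in\mathcal Z:|x-v|\le4r_k\}$. For $u\in\mathcal C(\mathcal Z,\mathcal Y)$, define
$$u^{\sharp k}(v):=\Big(\sup_{\mathcal B_k(v)}\|u\|-2\inf_{\mathcal B_k(v)}\|u\|\Big)_+ .$$
This quantity vanishes unless $u$ comes close to zero near $v$, relative to its oscillation.

**Proposition 5** *There are dyadic numbers $h_k$ with $r_{k+1}\le r_k/4$, and continuous functions $\phi_{k,v}:\mathcal Z\to\mathbb R^{n\times n}$, $v\in\mathcal N_k$, with the following properties. Let $\mathcal V_k$ be the space of all functions $\sum_v\phi_{k,v}u_v$ with $u_v\in\mathcal Y$.*

1. *$\phi_{k,v}(x)=0$ for $|x-v|\ge h_k$, $\ \sum_v\phi_{k,v}=I$, and $\sum_v\|\phi_{k,v}(x)\|\le C$.*
2. *$\mathcal V_k\subseteq\mathcal V_{k+1}$.*
3. *If $k>\kappa$, $u\in\mathcal V_{k-1}$ and $|x-t|\le r_k$, then $\|u(x)-u(t)\|\le2^{-k}\|u\|_\infty$.*
4. *If $k>\kappa$ and $u\in\mathcal V_{k-1}$, then $\sum_{v\in\mathcal N_k}u^{\sharp k}(v)^2\le4^{-k}\|u\|_\infty^2$.*

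By property 1, every $u\in\mathcal V_k$ equals $\sum_v\phi_{k,v}u(v)$. Property 4 says that functions in these spaces have small zero sets. It comes from the next lemma, which is the only place where the number of tasks matters. The lemma is proved in the appendix.

**Lemma 6** *Let $n\ge d-1$, let $H$ be dyadic, and let $\Gamma\ge1$ and $\eta>0$. For every sufficiently small dyadic $h$ there are continuous $M_v:\mathcal Z\to\mathbb R^{n\times n}$, $v\in\mathcal N(H)$, such that $M_v(x)=0$ for $|x-v|\ge H$, $\sum_vM_v=I$, $\sum_v\|M_v(x)\|\le1+4n$, and the following holds. If $f=\sum_vM_vu_v$ with $\max_v\|u_v\|\le1$, and $\omega(z):=\sup\{\|f(x)-f(z)\|:|x-z|\le\Gamma h\}$, then*
$$\max_{z\in\mathcal N(h)}\omega(z)\le\eta,\qquad \sum_{z\in\mathcal N(h)}\big(\Gamma\omega(z)-\|f(z)\|\big)_+^2\le\eta^2.\tag{2}$$

**Proof of Proposition 5** Set $h_\kappa=1$. Given $h_{k-1}$, apply Lemma 6 with $H=h_{k-1}$ and with parameters $\Gamma_k$ and $\eta_k\le1/2$ specified below. This gives matrices $M_{k-1,v}$ and a mesh size $h_k<h_{k-1}$, which we take so small that $r_k\le r_{k-1}/4$. Define $T_ku:=\sum_vM_{k,v}u(v)$.

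For a closed cell $Q$ of the grid $\mathcal N_k$, let $\operatorname{osc}_Qu$ be the diameter of the set of values of $u$ at the vertices of $Q$. On $Q$, the function $T_ku$ depends only on these values, and $T_k$ preserves constants. Hence, for every vertex $v$ of $Q$ and every cell $Q'\subseteq Q$ of $\mathcal N_{k+1}$,
$$\sup_Q\|T_ku-u(v)\|\le(1+4n)\operatorname{osc}_Qu,\qquad \operatorname{osc}_{Q'}T_ku\le\tfrac12\operatorname{osc}_Qu,$$
the second inequality by (2). So $T_j\cdots T_ku$ converges uniformly and geometrically, as $j\to\infty$, to a continuous function $U_ku$, and
$$\sup_Q\|U_ku-u(v)\|\le C_1\operatorname{osc}_Qu.\tag{3}$$

Define $\phi_{k,v}$ by $U_ku=\sum_v\phi_{k,v}u(v)$. Every $T_j$ with $j\ge k$ preserves constants, and also preserves the property of vanishing on $\{x:|x-v|\ge h_k\}$. Together with (3), this gives property 1. Property 2 follows from $U_k=U_{k+1}T_k$.

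Now let $u\in\mathcal V_{k-1}$ with $\|u\|_\infty\le1$, and put $f=T_{k-1}u$, so that $u=U_kf$. If $\Gamma_kh_k\ge4r_k+h_k$, then (3) gives
$$\|u(x)-f(v)\|\le C_2\,\omega(v),\qquad v\in\mathcal N_k,\ x\in\mathcal B_k(v),$$
with $C_2=1+2C_1$. Therefore the difference in property 3 is at most $2C_2\eta_k$, and $u^{\sharp k}(v)\le(3C_2\omega(v)-\|f(v)\|)_+$. Properties 3 and 4 follow from (2) on choosing $\Gamma_k=\max(8\ell_k+17,3C_2)$ and $\eta_k=2^{-k-1}/C_2$. ■

### 3.2 The Kernel

For $v,w\in\mathcal N_k$, let
$$c_k(v,w):=\prod_{i=1}^d\Big(1-\frac{|v_i-w_i|}{\ell_kh_k}\Big)_++\frac{\mathbf 1_{v=w}}{\ell_k}.$$
The product is a positive semi-definite function, so the matrix $c_k$ is at least $\ell_k^{-1}$ times the identity. We define
$$G_k(x,t):=\sum_{v,w\in\mathcal N_k}c_k(v,w)\,\phi_{k,v}(x)\phi_{k,w}(t)^T,\qquad K:=\sum_{k\ge\kappa}s_kG_k.\tag{4}$$

**Lemma 7** *The function $K$ is a universal $n$-task kernel. Moreover, $G_k(x,t)=0$ for $|x-t|\ge r_k/2$, and $\|G_k(x,x)-I\|\le C/\ell_k$.*

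**Proof** The support statement follows from property 1. In the sum for $G_k(x,x)$ only pairs with $|v-w|\le h_k$ contribute, and for these $|c_k(v,w)-1|\le d/\ell_k$. Since $\sum_v\phi_{k,v}=I$, the bound on $G_k(x,x)-I$ follows. So the series in (4) converges uniformly.

As $c_k$ is invertible, the RKHS of $G_k$ is $\mathcal V_k$. It is contained in $\mathcal H_K$, because $K-s_kG_k$ is positive semi-definite (Aronszajn, 1950). Finally, by property 1, $\sum_v\phi_{k,v}f(v)\to f$ uniformly for every continuous $f$. ■

From now on $\kappa\ge3$ is so large that $\frac12I\preceq G_k(x,x)\preceq2I$. Then $\|G_k(x,t)\|\le2$ for all $x,t$.

## 4. The Leave-One-Out Inequality

Given data $(x_i,y_i)$, $i\le m$, and $\lambda\ge0$, let $e_i$ be $y_i$ minus the prediction at $x_i$ of the estimator computed from the other $m-1$ pairs. The residuals $e_i$ depend linearly on the outputs.

**Theorem 8** *For the kernel (4), all inputs $x_1,\dots,x_m$, all outputs and all $\lambda\ge0$,*
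$$\sum_i\|e_i\|^2\le(4+o(1))\sum_i\|y_i\|^2.\tag{5}$$
*If $y_i=g(x_i)$ for some $g\in\mathcal H_K$, then also*
$$\sum_i\|e_i\|^2\le(4+o(1))(1+\lambda)\|g\|_K^2.\tag{6}$$

No universal kernel satisfies (5) with a constant below $4$, as two nearby inputs with opposite outputs show. Before proving the theorem, we deduce the main result from it.

**Proof of Theorem 2** Choose $\kappa$ so that the terms $o(1)$ in Theorem 8 are at most $\varepsilon$, and draw $m+1$ independent pairs. By symmetry,
$$\mathbb E\,R(f_{m,\lambda})=\frac1{m+1}\,\mathbb E\sum_{i\le m+1}\|e_i\|^2 .$$
Write $y_i=(y_i-g(x_i))+g(x_i)$. Apply (5) to the first part and (6) to the second. Minkowski's inequality then gives (1). Since $K$ is universal, the infimum of $R(g)$ over $\mathcal H_K$ is $R^*$, which gives the last assertions. ■

The proof of Theorem 8 rests on the following estimate.

**Proposition 9** *Let $A\subseteq\mathcal Z$ be finite, let $\alpha_a\in\mathcal Y$ for $a\in A$, and let $f=\sum_aK_a\alpha_a$. Then*
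$$\mathcal M:=\sum_{k\ge\kappa}k\,s_k^2\sum_{a,b\in A}\big(\alpha_a,G_k(a,b)\alpha_b\big)\le\Big(\frac12+o(1)\Big)\sum_{a\in A}\|f(a)\|^2 .$$

**Proof** Write $\alpha(u):=\sum_a(\alpha_a,u(a))$, and put
$$D_k:=s_k\sum_aG_k(\cdot,a)\alpha_a,\qquad f_k:=\sum_{j=\kappa}^kD_j\in\mathcal V_k,\qquad f_{\kappa-1}:=0 .$$
Let $q_k$ be the norm of $D_k$ in the RKHS of $G_k$. Then $q_k^2=s_k\alpha(D_k)$, and $\mathcal M=\sum_kkq_k^2$ is finite. Since $ks_k=\sum_{j>k}s_j$, we have the identity
$$\mathcal M=\sum_ks_k\,\alpha(f_{k-1}).\tag{7}$$

Call a set *$k$-separated* if its mutual distances exceed $r_k$. Sections of $G_k$ at different points of such a set $S$ are orthogonal and have disjoint supports. By orthogonality and the Cauchy–Schwarz inequality,
$$\sum_{a\in S}\|D_k(a)\|^2\le2q_k^2,\qquad \|f_{k-1}\|_\infty\le\sqrt2\sum_{j<k}q_j\le\sqrt{2\mathcal M\log k}.\tag{8}$$

*Step 1: nets.* Put $A_{\kappa-1}=\emptyset$, and let $A_k$ be a maximal $k$-separated subset of $A$ containing $A_{k-1}$. Every point of $A$ is within $r_k$ of $A_k$. The sets $A_k':=A_k\setminus A_{k-1}$ partition $A$. Define
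$$b_k^2:=\sum_{a\in A_k'}\|f_{k-1}(a)\|^2,\qquad B^2:=\sum_kb_k^2 .$$
We split $f_{k-1}=p_k+g_k$, where
$$p_k:=\sum_{a\in A_k}G_k(\cdot,a)G_k(a,a)^{-1}f_{k-1}(a).$$
Then $g_k\in\mathcal V_k$ vanishes on $A_k$, and
$$\|g_k(x)\|\le5\sup_{|t-x|\le r_k}\|f_{k-1}(t)\|.\tag{9}$$

*Step 2: the terms $p_k$.* We have
$$s_k\alpha(p_k)=\sum_{a\in A_k}\big(D_k(a),G_k(a,a)^{-1}f_{k-1}(a)\big).$$
Suppose first that the inverse matrix is replaced by $I$. Since $2(D_k(a),f_{k-1}(a))\le\|f_k(a)\|^2-\|f_{k-1}(a)\|^2$, the sum over $k$ telescopes for each $a$. The total is at most $\frac12\sum_a\|f(a)\|^2-\frac12B^2$.

To bound the error in this replacement, note that for $a\in A_i'$ and $i\le k$ we have $f_{k-1}(a)=f_{i-1}(a)+\sum_{j=i}^{k-1}D_j(a)$, and $a\in A_j$ for these $j$. By (8),
$$\Big(\sum_{a\in A_k}\|f_{k-1}(a)\|^2\Big)^{1/2}\le B+\sqrt{2\mathcal M\log k}.$$
By Lemma 7, the error is therefore at most
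$$C\sum_k\frac{q_k}{\ell_k}\big(B+\sqrt{\mathcal M\log k}\big)\le C\sqrt{\mathcal M}\,\big(B+\sqrt{\mathcal M}\big)\Big(\sum_{k\ge\kappa}\frac{\log k}{k\ell_k^2}\Big)^{1/2}.$$
The last series converges, so
$$\sum_ks_k\alpha(p_k)\le\frac12\sum_a\|f(a)\|^2-\frac12B^2+o(1)(\mathcal M+B^2).\tag{10}$$

*Step 3: clusters.* Join two points of $A$ when their distance is at most $r_j$, and call the connected components *$j$-clusters*. Let $E$ be a union of $j$-clusters, and let $W_j(E)$ be the set of $v\in\mathcal N_j$ at distance less than $h_j$ from $E$. For $u\in\mathcal V_j$, we claim that
$$\Big|\sum_{a\in E}(\alpha_a,u(a))\Big|\le\frac{\sqrt{\ell_j}\,q_j}{s_j}\Big(\sum_{v\in W_j(E)}\|u(v)\|^2\Big)^{1/2}.\tag{11}$$
Indeed, $\sum_{v\in W_j(E)}\phi_{j,v}u(v)$ equals $u$ on $E$ and vanishes on $A\setminus E$. So the sum on the left equals $\sum_{v\in W_j(E)}(\mu_v,u(v))$, where $\mu_v:=\sum_{a\in A}\phi_{j,v}(a)^T\alpha_a$. The lower bound on $c_j$ gives $\sum_v\|\mu_v\|^2\le\ell_jq_j^2/s_j^2$, which proves (11).

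Every $j$-cluster contains a point of $A_j$. Call it *simple* if it contains exactly one point $a$ of $A_{j+1}$. In that case $a\in A_j$, and all points of the cluster are within $r_{j+1}$ of $a$. Hence it is also a $(j+1)$-cluster.

Now fix $k>\kappa$; the case $k=\kappa$ is trivial because $g_\kappa=0$. For $j\ge k$, let $E_j$ be the union of the $k$-clusters which are simple at levels $k,\dots,j-1$ and not simple at level $j$. It is a union of $j$-clusters. A cluster which is simple at every level is a single point of $A_k$, where $g_k$ vanishes. Thus $\alpha(g_k)$ is the sum of the contributions of the sets $E_j$, and we bound these by (11).

*Step 4: the sets $E_j$ with $j>k$.* Every point of $E_j$ is within $r_j$ of a point of $A_k$, which is a zero of $g_k$. So $\|g_k(v)\|\le g_k^{\sharp j}(v)$ on $W_j(E_j)$. As $g_k\in\mathcal V_{j-1}$, property 4, together with (8), (9) and (11), bounds the contribution of $E_j$ to $s_k|\alpha(g_k)|$ by
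$$Cs_k\frac{\sqrt{\ell_j}\,q_j}{s_j}\,2^{-j}\sqrt{\mathcal M\log k}\le Cs_k\,j^32^{-j}\mathcal M .$$
The sum of these bounds over $j>k>\kappa$ is $o(1)\mathcal M$.

*Step 5: the set $E_k$.* For $x\in A$, let $\pi(x)$ be a nearest point of $A_{k+1}$. If $x\in E_k$, then $\pi$ is not constant on the $k$-cluster of $x$. So there are $x',x''\in A$ with $|x'-x''|\le r_k$ and $\pi(x)=\pi(x')\ne\pi(x'')$. The points $\pi(x')$ and $\pi(x'')$ are within $2r_k$ of $x$. Their mutual distance is at most $r_k+2r_{k+1}<r_{k-1}$, so they cannot both lie in $A_{k-1}$. Hence $x$ is within $2r_k$ of $A_k'\cup A_{k+1}'$.

Let $S$ be a maximal $k$-separated subset of $A_k'\cup A_{k+1}'$. Using $f_{k-1}=f_k-D_k$ on $A_{k+1}'$, we get from (8) that
$$\Big(\sum_{a\in S}\|f_{k-1}(a)\|^2\Big)^{1/2}\le b_k+b_{k+1}+\sqrt2\,q_k .$$
For each $v\in W_k(E_k)$, the set $\mathcal B_k(v)$ contains a point $a\in S$. By (9),
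$$\|g_k(v)\|\le10\|f_{k-1}(a)\|+5f_{k-1}^{\sharp k}(v).$$
Each $a$ is used by at most $C\ell_k^d$ nodes $v$, and $\ell_k^{(d+1)/2}=k^{1/4}$. So (11), property 4 and (8) bound the contribution of $E_k$ to $s_k|\alpha(g_k)|$ by
$$Ck^{1/4}q_k\Big(b_k+b_{k+1}+q_k+2^{-k}\sqrt{\mathcal M\log k}\Big).$$
By the Cauchy–Schwarz inequality, the sum of these bounds over $k$ is at most $C\kappa^{-1/4}(\mathcal M+B^2)$.

Combining (7) and (10) with Steps 4 and 5, we obtain
$$\mathcal M+\tfrac12B^2\le\tfrac12\sum_a\|f(a)\|^2+o(1)(\mathcal M+B^2).$$
For large $\kappa$, the last term is absorbed by the left-hand side. ■

**Proof of Theorem 8** It suffices to treat $\lambda>0$ and then let $\lambda\downarrow0$. Let $\mathbf K$ be the block Gram matrix of the inputs, and put $\alpha=(\mathbf K+\lambda I)^{-1}y$, where $y=(y_i)_{i\le m}$. Let $k_i$ be the least $k\ge\kappa$ such that $|x_i-x_j|>r_k$ for all $j\ne i$, and put $t_i=1/k_i$. If $x_i$ is a repeated input, put $k_i=\infty$ and $t_i=0$.

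For $k\ge k_i$ we have $G_k(x_i,x_j)=0$ for all $j\ne i$. Hence, by Lemma 7,
$$\sum_{i,j}\big(\alpha_i,G_k(x_i,x_j)\alpha_j\big)\ge(1-o(1))\sum_{i:\,k_i\le k}\|\alpha_i\|^2 .$$
We sum these inequalities with the weights $s_k$, and also with the weights $ks_k^2$. We have $\sum_{k\ge k_i}s_k=t_i$ and $\sum_{k\ge k_i}ks_k^2=(\frac12+o(1))t_i^2$. Applying Proposition 9, after merging repeated inputs, we obtain
$$\alpha^T\mathbf K\alpha\ge(1-o(1))\sum_it_i\|\alpha_i\|^2,\qquad \|\mathbf K\alpha\|^2\ge(1-o(1))\sum_it_i^2\|\alpha_i\|^2.\tag{12}$$

Next, we use the standard formula $e_i=\Sigma_i\alpha_i$, where $\Sigma_i^{-1}$ is the $i$-th diagonal block of $(\mathbf K+\lambda I)^{-1}$ (compare Craven and Wahba, 1979). It holds because replacing $y_i$ by $y_i-e_i$ makes $\alpha_i$ zero. As a Schur complement, $\Sigma_i$ satisfies
$$(w,\Sigma_iw)=\min\{\beta^T(\mathbf K+\lambda I)\beta:\ \beta_i=w\}.$$
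We claim that
$$\|\Sigma_i\|\le(2+o(1))(t_i+\lambda).\tag{13}$$
Let $\|w\|=1$. If $k_i\le\kappa+1$, take $\beta$ supported on $i$ and use $\|K(x,x)\|\le(1+o(1))/\kappa$. If $x_j=x_i$ for some $j\neq i$, take $\beta_j=-w$ and all remaining entries zero, which gives the value $2\lambda$.

In the remaining case, there is $j\ne i$ with $|x_i-x_j|\le r_{k_i-1}$, and we again take $\beta_j=-w$. The value is
$$2\lambda+\sum_ks_k\big(w,u_k(x_i)-u_k(x_j)\big),\qquad u_k:=G_k(\cdot,x_i)w-G_k(\cdot,x_j)w .$$
The levels $k\ge k_i$ contribute $(2+o(1))t_i$. The level $k_i-1$ contributes at most $8s_{k_i-1}$. For $k\le k_i-2$ we have $u_k\in\mathcal V_{k_i-2}$, so by property 3 these levels contribute at most $2^{3-k_i}$ together. The last two contributions are $o(1)t_i$, which proves (13).

By (13), $\sum_i\|e_i\|^2\le(4+o(1))\sum_i(t_i+\lambda)^2\|\alpha_i\|^2$. By (12),
$$\|y\|^2=\|\mathbf K\alpha\|^2+2\lambda\,\alpha^T\mathbf K\alpha+\lambda^2\|\alpha\|^2\ge(1-o(1))\sum_i(t_i+\lambda)^2\|\alpha_i\|^2 ,$$
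and (5) follows. For (6), use $t_i\le1$, the first inequality in (12), and the fact that
$$\alpha^T(\mathbf K+\lambda I)\alpha=\min_{f\in\mathcal H_K}\Big(\lambda^{-1}\sum_i\|y_i-f(x_i)\|^2+\|f\|_K^2\Big)\le\|g\|_K^2 .\qquad■$$

## 5. Kernels with Too Few Tasks

In this section $\mathcal Z$ is a compact metric space. We use two facts from Hurewicz and Wallman (1941, Theorems III 2 and VI 2). First, a countable union of closed sets of dimension at most $N$ has dimension at most $N$. Second, if a compact metric space has dimension at least $N$, then it has a continuous map $\Theta$ into $\mathbb R^N$ for which $0$ is a *stable value*. This means that every continuous map sufficiently close to $\Theta$ in the uniform norm takes the value $0$.

**Lemma 10** *Let $K$ be a universal $n$-task kernel, let $\dim\mathcal Z\ge3n$, and let $A_0\subseteq\mathcal Z$ be finite. There is a nonempty finite set $T\subseteq\mathcal Z$ with the following property. For every $L\ge1$ there are an integer $m\ge L$, a finitely supported probability measure $\nu$, and a continuous $f$ with $\|f\|_\infty\le1$ and $f=0$ on $A_0$, such that, with probability at least $1-1/L$ over independent $x_1,\dots,x_m\sim\nu$,*
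$$\sum_{x\in T}\|I_Af(x)\|^2\ge Lm\quad\text{whenever}\quad A_0\cup\{x_1,\dots,x_m\}\subseteq A\subseteq A_0\cup\operatorname{supp}\nu .$$

**Proof** Constants in this proof may depend on $K$ and $A_0$.

*Step 1: a set on which four functions are parallel.* By the first fact, some compact $\mathcal Z'\subseteq\mathcal Z\setminus A_0$ has dimension at least $3n$. By the second, there is a map $\Theta=(\Theta_1,\Theta_2,\Theta_3):\mathcal Z'\to\mathcal Y^3$ with stable value $0$.

Choose finite combinations $u_0,\dots,u_3$ of sections which vanish on $A_0$, such that on $\mathcal Z'$ we have $\frac12\le\|u_0\|\le2$ and $u_i$ is close to $\Theta_i$ for $i=1,2,3$. To obtain them, approximate continuous extensions which vanish on $A_0$, and then subtract the interpolant on $A_0$. If the approximation is close enough, there is a ball $\mathbb B\subseteq\mathbb R^3$ about the origin such that, for each $t\in\mathbb B$, the equations $u_i(x)=t_iu_0(x)$, $i=1,2,3$, have a solution in $\mathcal Z'$.

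Let $F$ be the compact set of all these solutions. The map $x\mapsto t(x)$ from $F$ onto $\mathbb B$ is continuous, so it has a Borel right inverse $t\mapsto x(t)$. Define the continuous map
$$\Phi:F\to\mathcal H_K,\qquad \Phi(x):=K_xu_0(x)/\|u_0(x)\|^2 .$$

*Step 2: a thin slab.* Let $\Psi(t)=\Phi(x(t))$ on $\mathbb B$ and $\Psi=0$ elsewhere. For a unit vector $e$, let $\Psi_e(s)$ be the integral of $\Psi$ over the plane $e\cdot t=s$. The Fourier transform of $\Psi_e$ at $\xi$ is $\widehat\Psi(\xi e)$. By polar coordinates and the Plancherel formula,
$$\int_{S^2}\int_{\mathbb R}\xi^2\|\widehat{\Psi_e}(\xi)\|_K^2\,d\xi\,de=2\int_{\mathbb R^3}\|\widehat\Psi\|_K^2<\infty .$$
So, for some $e$, the function $\Psi_e$ has an absolutely continuous version. This version is differentiable at some $s_0$ for which the plane $e\cdot t=s_0$ meets the interior of $\mathbb B$. Consequently $\int_{-\delta}^\delta s\,\Psi_e(s_0+s)\,ds=O(\delta^3)$ as $\delta\to0$.

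Put $u=\sum_{i=1}^3e_iu_i-s_0u_0$ and $l(x)=e\cdot t(x)-s_0$. On $F$ we have $u=l\,u_0$ and $(\Phi,u)_K=l$. Let $\nu_\delta$ be the image under $x(\cdot)$ of the uniform distribution on the slab $\{t\in\mathbb B:|e\cdot t-s_0|\le\delta\}$. The slab has volume of order $\delta$. Hence, for all small $\delta$,
$$\bar\chi:=\delta^{-2}\int l\,\Phi\,d\nu_\delta\quad\text{satisfies}\quad\|\bar\chi\|_K\le C,\qquad(\bar\chi,u)_K\ge c>0.\tag{14}$$

*Step 3: sampling the slab.* Fix $\eta>0$, and let $m=\lceil\eta\delta^{-2}\rceil$. Let $\delta\to0$ along a sequence for which $\nu_\delta$ converges weakly to some $\nu_0$. Draw $x_1,\dots,x_m$ from $\nu_\delta$, and let $P$ be the orthogonal projection onto the span of the sections at these points. Put
$$\zeta:=\frac1{m\delta^2}\sum_il(x_i)\Phi(x_i)-\bar\chi .$$
Then $\mathbb E\|\zeta\|_K^2\le C/\eta$ and $(I-P)\bar\chi=-(I-P)\zeta$.

Given $\gamma>0$, choose finitely many points $z_j\in\operatorname{supp}\nu_0$ such that the orthogonal projection $\Pi$ onto the span of the $\Phi(z_j)$ satisfies $\int\|\Phi-\Pi\Phi\|_K^2\,d\nu_0\le\gamma$. Then $\limsup\mathbb E\|(I-\Pi)\zeta\|_K^2\le\gamma/\eta$. Every neighborhood of every $z_j$ contains a sample point with probability tending to one, so $\|(I-P)\Pi\|\to0$ in probability. Now
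$$\|(I-P)\zeta\|_K\le\|(I-\Pi)\zeta\|_K+\|(I-P)\Pi\|\,\|\zeta\|_K ,$$
and $\gamma$ is arbitrary. Therefore $(I-P)\bar\chi\to0$ in probability. By (14), with probability tending to one,
$$\|Pu\|_K>c_0,\tag{15}$$
where $c_0>0$ does not depend on $\eta$.

Fix a small $\delta$ such that $m\ge L$ and (15) has probability greater than $1-1/L$. The norm $\|Pu\|_K$ is a lower semicontinuous function of the sample, so (15) defines an open set of samples. We may therefore replace $\nu_\delta$ by a weakly close, finitely supported measure $\nu$ on $\operatorname{supp}\nu_\delta$, keeping this probability at least $1-1/L$.

*Step 4: the target.* On $A_0\cup\operatorname{supp}\nu$ we have $\|u\|\le2\delta$. Let $f$ be the radial retraction of $u/(2\delta)$ onto the unit ball of $\mathcal Y$. For every $A$ as in the statement, $I_Af=I_Au/(2\delta)$.

Write $u=\sum_{x\in T\cup A_0}K_xw_x$, with $T$ finite and disjoint from $A_0$. Since $I_Au$ vanishes on $A_0$, inequality (15) gives
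$$c_0^2\le\|I_Au\|_K^2=\sum_{x\in T}(I_Au(x),w_x).$$
Thus $\sum_{x\in T}\|I_Af(x)\|^2\ge c_1\delta^{-2}\ge c_1m/(2\eta)$, where neither $T$ nor $c_1>0$ depends on $\eta$ or $L$. It remains to take $\eta=c_1/(2L)$ in Step 3. ■

**Proof of Theorem 3** Suppose first that $K$ is not universal. Then a vector measure $\mu$ of total variation one annihilates $\mathcal H_K$. Take $\rho=|\mu|$ and a continuous $f$ with $\int(f,d\mu)=1$. Every $g\in\mathcal H_K$ has $\|f-g\|_{L^2(\rho)}\ge1$, so $K$ is not consistent.

Now let $K$ be universal, and fix $z_0\in\mathcal Z$. We construct
$$\rho=p_0\delta_{z_0}+\sum_{k\ge1}p_k\big(\nu_k+m_k^{-1}\tau_k\big)$$
in stages, with $p_1=1/8$, $p_{k+1}=p_k/(4m_k)$, and $p_0\ge1/2$ the remaining mass. At stage $k$, apply Lemma 10 with $A_0$ consisting of $z_0$ and the supports of all earlier $\nu_j$ and $\tau_j$. This gives a set $T_k$, and we let $\tau_k$ be the uniform distribution on it. For a large $L_k$, the lemma then gives $m_k$, $\nu_k$ and a target $f^{(k)}$.

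Draw $M_k=2m_k/p_k$ inputs from this mixture. The component $\tau_k$ and all later stages have total weight at most $4/M_k$. So they are all missed with probability at least $(1-4/M_k)^{M_k}$, which tends to $e^{-4}$ as $L_k\to\infty$. With probability tending to one, every point of $A_0$ is drawn, there are at least $m_k$ draws from $\nu_k$, and the first $m_k$ of them satisfy the conclusion of the lemma.

Hence, for $L_k$ large enough, all these events occur together with probability at least $1/100$. When they do, the set $A$ of inputs satisfies
$$\|I_Af^{(k)}\|_{L^2(\rho)}^2\ge\frac{p_kL_k}{\#T_k}\ge4^kk^2 ,$$
and $f^{(j)}$ vanishes on $A$ for all $j>k$.

Finally, put $f=\sum_k\pm2^{-k}f^{(k)}$, which is continuous, and choose the signs successively. In any normed space, one of the vectors $a+b$ and $a-b$ has norm at least $\|b\|$. So one choice of the $k$-th sign gives $\|f_{M_k,0}\|_{L^2(\rho)}\ge k$ with probability at least $1/200$. ■

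## 6. Conclusion

We have shown that coupling tasks changes what minimal norm interpolation can guarantee. On cubes of dimension three or more, no kernel which can be made diagonal by a linear change of the outputs is consistent. With $d-1$ suitably coupled tasks, interpolation is consistent without noise, and with square integrable outputs its limiting expected risk is within a factor $4+\varepsilon$ of the Bayes risk.

Our results have three limitations. The kernel is obtained by a random construction on very rapidly decreasing scales, and we do not propose it for computation. The convergence is in mean square, rather than uniform as in the discussion of Caponnetto et al. (2008). Finally, we determine the least number of tasks only within the range $d/3<n_d\le d-1$. The first open case is whether two tasks suffice on $[0,1]^4$.

## Appendix

**Proof of Lemma 6** Here the constants $C$ and $c>0$ may depend on $d,n,H,\Gamma$, but not on $h=2^{-J}$. Put $\tau=1/(10d)$ and $N=10d^2+1$.

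*Step 1: a random partition of unity.* Let $\psi(s)=s^N/(s^N+(1-s)^N)$ for $s\in[0,1]$, and $\psi(s)=0$ for $s<0$. The functions
$$\theta_v(x):=\prod_{i=1}^d\psi\big(1-|x_i-v_i|/H\big),\qquad v\in\mathcal N(H),$$
form a $C^1$ partition of unity, with $\|\nabla\theta_v\|\le C\theta_v^{1-1/N}$. Considering separately the cases $\theta_v\ge h^{\tau N}$ and $\theta_v<h^{\tau N}$, we get
$$\|\nabla\theta_v\|\le C(h^{-\tau}\theta_v+h^d).\tag{16}$$

Let $\Lambda(x)=\prod_i(1-|x_i|)_+$. Let $\xi_{v,j,w}$ be independent $n\times n$ matrices whose entries are independent and uniform on $[-1,1]$. Define
$$R_v(x):=\sum_{j=0}^{J+1}2^{-j}\sum_{w\in\mathcal N(2^{-j})}\Lambda\big(2^j(x-w)\big)\,\xi_{v,j,w},\qquad M_v:=\theta_v\Big(I+R_v-\sum_{v'}\theta_{v'}R_{v'}\Big).$$
For every realization, $\|R_v\|\le2n$ and $R_v$ has Lipschitz constant at most $C(J+2)$. So the matrices $M_v$ have the required supports, sum and bound.

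*Step 2: the oscillation.* Given the data $(u_v)$, put
$$\bar f:=\sum_v\theta_vu_v,\qquad g_v:=\theta_v(u_v-\bar f),\qquad \sigma:=h^d+\sum_v\|g_v\|\le3 .$$
These functions are not random, and
$$f=\bar f+\sum_vR_vg_v.\tag{17}$$
Since $\sum_v\nabla\theta_v=0$, we have $\partial_i\bar f=\sum_v(u_v-\bar f)\,\partial_i\theta_v$. By (16), the first derivatives of $\bar f$ and of each $g_v$ are bounded by $Ch^{-\tau}\sigma$. For small $h$, Gronwall's inequality then gives $\sigma(x)\le2\sigma(z)$ whenever $|x-z|\le\Gamma h$. Hence, by (17),
$$\Gamma\omega(z)\le Ch(h^{-\tau}+J+2)\sigma(z)\le h^{1-2\tau}\sigma(z).\tag{18}$$
This proves the first inequality in (2).

In the second inequality, the term at $z$ is at most $h^{2-4\tau}\sigma(z)^2$, and it vanishes unless $\|f(z)\|\le h^{1-2\tau}\sigma(z)$. The nodes with $\sigma(z)<3h^d$ contribute at most $Ch^d$ in total. Since $2-4\tau-\frac32\ge\frac1{10}$, it suffices to find a realization such that, for all data,
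$$\#\big\{z\in\mathcal N(h):\ \sigma(z)\ge3h^d,\ \|f(z)\|\le h^{1-2\tau}\sigma(z)\big\}\le h^{-3/2}.\tag{19}$$

The set of data has an $h^{d+2}$-net with at most $h^{-C_0}$ elements, where $C_0$ does not depend on $h$. Passing to the nearest element of the net changes $f$ and $\sigma$ by at most $Ch^{d+2}$. So, for small $h$, the count in (19) is at most the count
$$X:=\#\big\{z\in\mathcal N(h):\ \sigma(z)\ge2h^d,\ \|f(z)\|\le2h^{1-2\tau}\sigma(z)\big\}$$
for that element.

*Step 3: moments of $X$.* Fix the data, an integer $r$, and nodes $z_1,\dots,z_r$ with $\sigma(z_i)\ge2h^d$. For each $i$ there are an index $v_i$ and a coordinate $p_i$ such that the $p_i$-th coordinate of $g_{v_i}(z_i)$ has absolute value at least $c\,\sigma(z_i)$. Put $\varrho_1=1$ and $\varrho_i=\min_{i'<i}|z_i-z_{i'}|$.

If $\varrho_i>0$, choose $j_i\le J+1$ with $\varrho_i/4<2^{-j_i}\le\varrho_i/2$. Then choose $w_i\in\mathcal N(2^{-j_i})$ such that the function $\Lambda(2^{j_i}(\cdot-w_i))$ is at least $2^{-d}$ at $z_i$. This function vanishes at $z_1,\dots,z_{i-1}$, so the pairs $(j_i,w_i)$ are distinct. Let $\zeta_i$ consist of the first $d-1$ entries of column $p_i$ of $\xi_{v_i,j_i,w_i}$. This is where we use $n\ge d-1$.

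Condition on all random variables other than the $\zeta_i$. By (17), $f(z_{i'})$ does not depend on $\zeta_i$ for $i'<i$. The first $d-1$ coordinates of $f(z_i)$ equal $a_i\zeta_i$ plus terms not involving $\zeta_i$, where $|a_i|\ge c\varrho_i\sigma(z_i)$. We integrate out the $\zeta_i$ in decreasing order of $i$, ignoring repeated nodes. This gives
$$\mathbb P\big(\|f(z_i)\|\le2h^{1-2\tau}\sigma(z_i)\text{ for all }i\big)\le\prod_{i=1}^r\Big(\frac{Ch^{1-2\tau}}{\max(\varrho_i,h)}\Big)^{d-1}.$$
For every node $z'$ we have $\sum_{z\in\mathcal N(h)}\max(|z-z'|,h)^{1-d}\le Ch^{-d}$. Summing over $z_r,\dots,z_1$ in turn, we obtain
$$\mathbb EX^r\le\big(Cr\,h^{(1-2\tau)(d-1)-d}\big)^r\le\big(Cr\,h^{-6/5}\big)^r .$$
By Markov's inequality, $\mathbb P(X>h^{-3/2})\le(Cr\,h^{3/10})^r$.

Fix $r>10C_0/3$ and take a union bound over the net. The probability that (19) fails for some data tends to zero with $h$, so the required realization exists. ■
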